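# A design-free lower bound for recovery of random low rank matrices by semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract** An $m_1\times m_2$ matrix of rank $r$ has $d_r=r(m_1+m_2-r)$ degrees of freedom, and the generic rank bound of matrix completion becomes an equality at $d_r$ observed entries. We show that the trace (nuclear norm) SDP needs substantially more, however the observations are designed. Let $m_1\le m_2$, let the singular vectors be uniformly distributed, and let $r\to\infty$ with $r/m_1$ bounded away from one. For any linear observations chosen in advance, recovery with nonvanishing probability requires at least
$$d_r+(1-o(1))\,r(m_1-r)(m_2-r)/m_1$$
of them. Gaussian observations attain this bound when $m_2/m_1\to\infty$, so in that regime they are asymptotically optimal among all linear designs. For $m\times m$ matrices with $r=o(m)$ the bound is $(3/2-o(1))d_r$, and it rises to the Gaussian value $(3-o(1))d_r$ for patterns of entries with few short cycles. For $8\le r\le m/2$, the best pattern of exactly $d_r$ entries succeeds with probability $\exp(-\Theta(rm))$.

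**Keywords** Semidefinite programming · Matrix completion · Nuclear norm · Generic rank bound · Optimal design

**Mathematics Subject Classification** 90C22 · 15A83 · 60B20

## 1 Introduction

Consider a matrix $Y\in\mathbb R^{m_1\times m_2}$ of rank $r<m_1\le m_2$ and a linear subspace $\mathbb L\subset\mathbb R^{m_1\times m_2}$ of dimension $\mathfrak m$, with orthogonal projection $\Pi$. Suppose that $\Pi Y$ is observed and that $Y$ is estimated by solving
$$\min_{Z}\ \|Z\|_*\ \text{ subject to }\ \Pi Z=\Pi Y. \tag{1.1}$$
This is a Semidefinite Programming (SDP) problem [8], since $2\|Z\|_*$ is the least trace of a positive semidefinite matrix with off-diagonal block $Z$. We call $\mathbb L$ the *design*. In matrix completion $\mathbb L$ consists of the matrices supported on an index set $\iota$, the *pattern*, and (1.1) is equivalent to problem (5.5) of Shapiro [15]. Put
$$d_r:=r(m_1+m_2-r),\qquad n_r:=(m_1-r)(m_2-r),\qquad e_r:=r\,n_r/m_1 .$$

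Shapiro [15, Proposition 7 and Remark 5] shows that a minimum rank completion can be both stable and generically unique only if $\mathfrak m=d_r$. In that case the asymptotic covariance of a regular SDP solution takes a simple form, and [15, Section 6] proposes it for further study. This raises the question of whether the SDP reaches that case, or comes close to it, for a well chosen pattern. For identifiability alone the count $d_r$ is essentially exact [14,16].

We study the question for
$$Y=UDV^\top,\qquad D=\operatorname{diag}(\sigma_1,\dots,\sigma_r),\quad \sigma_1\ge\dots\ge\sigma_r>0. \tag{1.2}$$
Here $D$ is fixed, and $U\in\mathbb R^{m_1\times r}$, $V\in\mathbb R^{m_2\times r}$ are independent and uniformly distributed among matrices with orthonormal columns. This is the random orthogonal model of Candès and Recht [3]. The design may be arbitrary but does not depend on $(U,V)$.

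Let $r\to\infty$ with $r/m_1$ bounded away from one. Our main result is that every design needs $d_r+(1-o(1))e_r$ observations. Up to lower order terms, the number of *unobserved* dimensions must therefore satisfy
$$m_1m_2-\mathfrak m\le \frac{(m_1-r)^2(m_2-r)}{m_1},$$
whereas the dimension count allows $(m_1-r)(m_2-r)$. If a fraction $\rho$ of a square matrix is observed, the largest identifiable rank is $m(1-(1-\rho)^{1/2})$. The SDP cannot go beyond approximately $m(1-(1-\rho)^{1/3})$.

The closest earlier results concern particular random designs. For Gaussian observations $3d_r+1$ suffice (Chandrasekaran et al. [5]), and the exact phase transition is known (Amelunxen et al. [1]; see also Donoho et al. [7]). The same transition holds for measurement matrices with independent entries, under moment conditions (Oymak and Tropp [13]). For randomly sampled entries of incoherent matrices there are the lower bounds of Candès and Tao [4] and the recent order-optimal results [9,18]. For deterministic patterns, sufficient conditions are given in [2,10]. None of these results excludes a structured design for which (1.1) succeeds with $(1+o(1))d_r$ observations, and we know of no earlier result that does.

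The proof compares two estimates of a dual certificate. Its spectral norm is at most one, so its squared Frobenius norm is at most $m_1$. On the other hand, leaving out one pair of singular vectors gives a lower bound for that Frobenius norm which depends on $\mathbb L$ only through its dimension. Combining a leave-one-out identity with Jensen's inequality is a known way to obtain distribution-free bounds in least squares regression (cf., Mourtada [12]). We adapt it to the tangent space of the manifold of rank $r$ matrices.

Section 2 contains this estimate and Sect. 3 the main theorem. In Sect. 4 we discuss tightness. In Sect. 5 we improve the constant for patterns with few short cycles, and Sect. 6 concludes.

We write $A\bullet B=\operatorname{tr}(A^\top B)$, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. By $P_{\mathbb T}$ we denote the orthogonal projection onto a subspace $\mathbb T$, and by $\vartheta(Y)$ the optimal value of (1.1). By duality,
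$$\vartheta(Y)=\max\{\Theta\bullet Y:\ \Theta\in\mathbb L,\ \|\Theta\|\le1\}. \tag{1.3}$$
Thus $\vartheta$ is a seminorm dominated by $\|\cdot\|_*$. We say that $Y$ is *recovered* if it is the unique optimal solution of (1.1).

## 2 Size of dual certificates

Complete the columns of $U$ and $V$ to independent, uniformly distributed orthonormal bases $u_1,\dots,u_{m_1}$ and $v_1,\dots,v_{m_2}$. For $0\le k\le r$ let
$$\mathbb T_k:=\operatorname{span}\{u_av_b^\top:\ \min(a,b)\le k\}.$$
Then $\dim\mathbb T_k=d_k$ and $\dim\mathbb T_k^\perp=n_k$. The space $\mathbb T:=\mathbb T_r$ is the tangent space at $Y$ to the manifold of rank $r$ matrices.

Fix $t>0$. Let $G_k$ be the inverse of the positive definite operator $tI+P_{\mathbb T_k}\Pi P_{\mathbb T_k}$ on $\mathbb T_k$. For $X\in\mathbb T_k$,
$$X\bullet G_kX=\max_{H\in\mathbb T_k}\left\{2X\bullet H-\|\Pi H\|_F^2-t\|H\|_F^2\right\}. \tag{2.1}$$
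In particular,
$$X\bullet G_{r-1}X\le X\bullet G_rX,\qquad X\in\mathbb T_{r-1}. \tag{2.2}$$

For $X,H\in\mathbb T$ and $\Theta\in\mathbb L$ we have $X\bullet H=\Theta\bullet\Pi H+(X-P_{\mathbb T}\Theta)\bullet H$. Substituting this in (2.1) and completing both squares gives
$$X\bullet G_rX\le\|\Theta\|_F^2+t^{-1}\|P_{\mathbb T}\Theta-X\|_F^2,\qquad X\in\mathbb T,\ \Theta\in\mathbb L. \tag{2.3}$$

Define
$$g:=\mathbb E\left[(u_av_b^\top)\bullet G_r(u_av_b^\top)\right],\qquad 1\le a,b\le r.$$
Permuting $u_1,\dots,u_r$, or $v_1,\dots,v_r$, changes neither $G_r$ nor the distribution of the bases. Hence $g$ does not depend on $(a,b)$. The same invariance holds for a change of sign of one $u_a$, so the cross terms in the following expectation vanish:
$$\mathbb E\left[(UV^\top)\bullet G_r(UV^\top)\right]=rg. \tag{2.4}$$

**Proposition 1** *For every design of dimension $\mathfrak m$ and every $t>0$, with $d:=d_{r-1}$ and $n:=n_{r-1}$,*
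$$n\le g\,(\mathfrak m-d)+t\,g\,(n+d\,g). \tag{2.5}$$

*Proof* Write $P:=P_{\mathbb T_{r-1}}$ and $X:=u_rv_r^\top$. This matrix has unit Frobenius norm and is orthogonal to $\mathbb T_{r-1}$. Consider the operator
$$S:=\Pi-\Pi P\,G_{r-1}P\,\Pi$$
on $\mathbb R^{m_1\times m_2}$. Minimization of a quadratic function shows that, for every matrix $A$,
$$A\bullet SA=\min_{Z\in\mathbb T_{r-1}}\left\{\|\Pi(A+Z)\|_F^2+t\|Z\|_F^2\right\}.$$
Hence $S$ is positive semidefinite. Since $P\Pi P=G_{r-1}^{-1}-tI$ on $\mathbb T_{r-1}$,
$$\operatorname{tr}S=\mathfrak m-d+t\operatorname{tr}G_{r-1}. \tag{2.6}$$

In (2.1), with $k=r$, restrict $H$ to matrices $s(X+Z)$ with $s\in\mathbb R$ and $Z\in\mathbb T_{r-1}$. Optimizing first over $Z$ and then over $s$ gives
$$X\bullet G_rX\ge\frac1{t+X\bullet SX}. \tag{2.7}$$

The operator $S$ is determined by the vectors $u_a,v_a$ with $a<r$. Conditionally on them, $u_r$ and $v_r$ are independent and uniform on the unit spheres of the respective orthogonal complements. The conditional second moment operator of $X$ is therefore $(I-P)/n$. Consequently
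$$\mathbb E[X\bullet SX]=n^{-1}\,\mathbb E\operatorname{tr}\big(S(I-P)\big)\le n^{-1}\,\mathbb E\operatorname{tr}S. \tag{2.8}$$

Next we show that
$$\mathbb E\operatorname{tr}G_{r-1}\le d\,g. \tag{2.9}$$
This trace is the sum of the $d$ terms $(u_av_b^\top)\bullet G_{r-1}(u_av_b^\top)$ with $\min(a,b)<r$. Permuting basis vectors with indices at least $r$ does not change $G_{r-1}$. So an index larger than $r$ can be replaced by $r$ without changing the expectation of the term. Once both indices are at most $r$, that expectation is at most $g$ by (2.2). This proves (2.9).

Taking expectations in (2.7), and using Jensen's inequality with (2.6), (2.8) and (2.9), we obtain
$$g\ge\Big[t+\frac{\mathfrak m-d+t\,d\,g}{n}\Big]^{-1},$$
which is (2.5). □

**Proposition 2** *If $\|\Theta\|\le1$, then*
$$\|P_{\mathbb T}\Theta-UV^\top\|_F^2\le4\,(r-\Theta\bullet UV^\top). \tag{2.10}$$
*Moreover,*
$$r-\mathbb E\,\vartheta(UV^\top)\ge t\,(rg-m_1)/4. \tag{2.11}$$

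*Proof* Every matrix $A$ satisfies $\|P_{\mathbb T}A\|_F^2\le\|AV\|_F^2+\|A^\top U\|_F^2$. For $A=\Theta-UV^\top$ the two terms are $\|\Theta V-U\|_F^2$ and $\|\Theta^\top U-V\|_F^2$. Each is at most $2r-2\,\Theta\bullet UV^\top$, which gives (2.10).

Now let $\Theta$ attain the maximum in (1.3) for the matrix $UV^\top$. Since $\|\Theta\|_F^2\le m_1$, it follows from (2.3) and (2.10) that
$$(UV^\top)\bullet G_r(UV^\top)\le m_1+4t^{-1}\big(r-\vartheta(UV^\top)\big).$$
Take expectations and use (2.4). □

We also use the following concentration inequality. Let $F(U,V)$ be $K$-Lipschitz with respect to the distance $(\|U-U'\|_F^2+\|V-V'\|_F^2)^{1/2}$. Then
$$\Pr\{F\ge\mathbb EF+x\}\le\exp\Big(-\frac{(m_1-2)x^2}{24K^2}\Big),\qquad x>0. \tag{2.12}$$
This is Meckes [11, Theorem 5.17] for $SO(m_1)\times SO(m_2)$. It applies because $r<m_1$, so that $U$ and $V$ can be taken as the first $r$ columns of Haar distributed rotations.

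## 3 Lower bound for arbitrary designs

**Theorem 1** *Let $Y$ follow model (1.2) with $1\le r<m_1\le m_2$, and let $\delta\in(0,1]$. Let $\mathbb L$ be any design of dimension*
$$\mathfrak m\le d_{r-1}+(1-\delta)\,\frac{r\,n_{r-1}}{m_1}. \tag{3.1}$$
*Put $\eta:=\delta^2(1-r/m_1)^2/200$. Then with probability at least $1-\exp\{-\eta^2r(m_1-2)/48\}$,*
$$\vartheta(Y)\le\|Y\|_*-\eta\,r\sigma_r, \tag{3.2}$$
*and every optimal solution $\hat Y$ of (1.1) satisfies*
$$\|\hat Y-Y\|_F\ge\eta\sqrt r\,\sigma_r. \tag{3.3}$$

*Proof* Put
$$\kappa:=\frac{m_1}{m_1-r},\qquad t:=\frac{\delta r}{12\kappa^2m_1},\qquad \gamma:=\frac{rg}{m_1}.$$
We have $n_{r-1}\ge m_1m_2/\kappa^2$ and $d_{r-1}\le2rm_2$. Dividing (2.5) by $n_{r-1}$ and using (3.1) gives
$$1\le(1-\delta)\gamma+\frac{\delta\gamma}{12\kappa^2}\,(1+2\kappa^2\gamma).$$
Suppose that $\gamma<1+\delta/2$. Then the first term is at most $1-\delta/2$. The second is less than $\delta/2$, because $\gamma<3/2$ and $\kappa\ge1$. This is a contradiction, so $rg\ge(1+\delta/2)m_1$. By (2.11),
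$$r-\mathbb E\,\vartheta(UV^\top)\ge\frac{\delta^2r}{96\kappa^2}\ge2\eta r.$$

The function $(U,V)\mapsto\vartheta(UV^\top)$ is $\sqrt{2r}$-Lipschitz, since
$$\|UV^\top-U'V'^\top\|_*\le\sqrt r\,\big(\|U-U'\|_F+\|V-V'\|_F\big).$$
By (2.12) with $x=\eta r$, the inequality $\vartheta(UV^\top)\le(1-\eta)r$ holds with the stated probability. On that event,
$$\vartheta(Y)\le\sigma_r\,\vartheta(UV^\top)+\|U(D-\sigma_rI)V^\top\|_*\le\|Y\|_*-\eta r\sigma_r.$$
Finally, $UV^\top\bullet Y=\|Y\|_*$ and $UV^\top\bullet\hat Y\le\|\hat Y\|_*=\vartheta(Y)$. Hence
$$\eta r\sigma_r\le UV^\top\bullet(Y-\hat Y)\le\sqrt r\,\|Y-\hat Y\|_F .\qquad\square$$

**Remark 1** If $\sigma_1/\sigma_r$ is bounded and $\eta$ is bounded away from zero, the error (3.3) is a fixed fraction of $\|Y\|_F$. It persists under vanishing noise. Let $\hat Y_N$ solve (1.1) for data $Y_N\to Y$. Then $\|\hat Y_N\|_*\to\vartheta(Y)$, and the last step of the proof gives $\liminf\|\hat Y_N-Y\|_F\ge\eta\sqrt r\sigma_r$. The asymptotic theory of [15] describes fluctuations around the solution of the population SDP. Under (3.1) that solution is, with the probability in Theorem 1, far from the low rank matrix which generated the data.

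## 4 Tightness of the bound

Let $\mathfrak m^*$ be the least dimension of a design for which $Y$ is recovered with probability at least $1/2$.

**Theorem 2** *Suppose that $m_1\le m_2$, $r\to\infty$ and $\limsup r/m_1<1$. Then*
$$1-o(1)\ \le\ \frac{\mathfrak m^*-d_r}{e_r}\ \le\ \Big(1+\sqrt{m_1/m_2}\Big)^2+o(1). \tag{4.1}$$
*If in addition $m_2/m_1\to\infty$, then*
$$\mathfrak m^*=(1+o(1))\,(2-r/m_1)\,r\,m_2, \tag{4.2}$$
*and this value is attained by Gaussian observations.*

*Proof* Since $e_r\ge rm_2(1-r/m_1)^2$, we have $m_2=o(e_r)$. Also $d_r-d_{r-1}\le2m_2$ and $n_{r-1}\ge n_r$. Therefore, for fixed $\delta\in(0,1)$, the inequality $\mathfrak m\le d_r+(1-\delta)e_r$ eventually implies (3.1) with $\delta/2$ in place of $\delta$. By Theorem 1 the recovery probability then tends to zero, uniformly over designs. This gives the lower bound.

The upper bound is a standard computation for Gaussian designs (cf., [1,5]). By [1, Theorem II and Proposition 4.1], a fixed $Y$ is recovered with probability at least $1/2$ from $\mathfrak m\ge\Delta+5\sqrt{m_1m_2}$ independent standard Gaussian observations, where
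$$\Delta:=\inf_{\tau\ge0}\mathbb E\operatorname{dist}^2\big(\Gamma,\ \tau\,\partial\|Y\|_*\big)$$
and $\Gamma$ is a standard Gaussian matrix. Recall that
$$\partial\|Y\|_*=\{UV^\top+W:\ W\in\mathbb T^\perp,\ \|W\|\le1\}.$$
Let $\Gamma_0$ be a standard Gaussian $(m_1-r)\times(m_2-r)$ matrix. Then the expectation defining $\Delta$ is at most
$$d_r+\tau^2r+(m_1-r)\,\mathbb E(\|\Gamma_0\|-\tau)_+^2.$$

Now $\|\Gamma_0\|$ has mean at most $w:=\sqrt{m_1-r}+\sqrt{m_2-r}$ and variance at most one [6]. Hence $\mathbb E(\|\Gamma_0\|-\tau)_+^2\le(w-\tau)^2+1$ for $\tau\le w$. The choice $\tau=w(m_1-r)/m_1$ gives
$$\Delta\le d_r+\frac{w^2r(m_1-r)}{m_1}+m_1\le d_r+\Big(1+\sqrt{m_1/m_2}\Big)^2e_r+m_1.$$
Averaging over $Y$ shows that some realization of the Gaussian design recovers $Y$ with probability at least $1/2$. Since $m_1+5\sqrt{m_1m_2}=o(e_r)$, this proves (4.1).

If $m_2/m_1\to\infty$, then $d_r\sim rm_2$ and $e_r\sim rm_2(1-r/m_1)$, and (4.2) follows. □

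Thus in the regime of Theorem 2 the excess $\mathfrak m^*-d_r$ is always determined up to a factor of four. We turn to the case $\mathfrak m=d_r$ singled out in [15].

**Theorem 3** *There is an absolute constant $c>0$ such that the following holds for $8\le r\le m_1/2$ and $m_1\le m_2$.*

(i) *For every design of dimension $d_r$, the matrix $Y$ is an optimal solution of (1.1) with probability at most $\exp(-c\,rm_1)$.*

(ii) *For the pattern $\iota=\{(i,j):\min(i,j)\le r\}$, which has $d_r$ entries, $Y$ is recovered with probability at least $4^{-r(m_1+m_2)}$.*

*Proof* (i) We have
$$d_r-d_{r-1}=m_1+m_2-2r+1\le2(m_2-r+1)\le\frac{r\,n_{r-1}}{2m_1}.$$
So Theorem 1 applies with $\delta=1/2$ and $\eta\ge1/3200$.

(ii) Let $[U,U_\perp]$ be an orthogonal matrix, and let $[U_2,U_3]$ be its last $m_1-r$ rows, so that $U_3$ is square. Define $V_\perp,V_2,V_3$ in the same way. Suppose that
$$\|U_2\|\le2/3,\qquad\|V_2\|\le2/3. \tag{4.3}$$
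Then $U_3U_3^\top=I-U_2U_2^\top\succeq\frac59I$, and likewise for $V_3$. The matrix
$$W:=-U_\perp U_3^{-1}U_2V_2^\top V_3^{-\top}V_\perp^\top\in\mathbb T^\perp$$
has $\|W\|\le4/5$, and $UV^\top+W$ vanishes outside $\iota$.

Let $X\ne0$ vanish on $\iota$, and let $X_0$ be its lower right block. Then $U_\perp^\top XV_\perp=U_3^\top X_0V_3\ne0$ and $UV^\top\bullet X=-W\bullet X$. The subgradient inequality gives
$$\|Y+X\|_*-\|Y\|_*\ge-W\bullet X+\|U_\perp^\top XV_\perp\|_*>0.$$
So (4.3) implies recovery.

It remains to estimate the probability of (4.3). Among the $m\times r$ matrices with orthonormal columns, take a maximal subset with mutual spectral distances greater than $2/3$. Comparison of volumes in $\mathbb R^{m\times r}$ shows that it has at most $4^{mr}$ points. The closed balls of radius $2/3$ around these points cover all such matrices. By invariance, every ball of that radius therefore has probability at least $4^{-mr}$. Apply this, for both $U$ and $V$, to the ball centered at $[I_r,0]^\top$. □

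In particular, for square matrices the exponent in Theorem 3(i) has the correct order.

**Remark 2** Theorem 1 does not extend to the SDP with an arbitrary weight matrix, problem (5.6) of [15]. Take the pattern of Theorem 3(ii), with weight one on the first $r$ rows and columns and weight $\varepsilon$ on the others. The weighted problem is (1.1) for a diagonally rescaled $Y$. This rescaled matrix satisfies (4.3) with probability tending to one as $\varepsilon\downarrow0$.

## 5 Patterns with few short cycles

Let $m_1=m_2=m$, $r\to\infty$ and $r=o(m)$. Then Theorem 2 places $\mathfrak m^*$ between $(3-o(1))rm$ and $(6+o(1))rm$. The lower bound used the estimate $\|\Theta\|_F^2\le m$, which is tight only for orthogonal $\Theta$. On a locally tree-like pattern it can be improved by a factor of four, apart from a small number of large entries.

We view a pattern $\iota$ as a bipartite graph whose $2m$ vertices are the rows and columns. The next result is an inequality of Alon–Boppana type (cf., Srivastava and Trevisan [17] for weighted graphs).

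**Proposition 3** *Let $k\ge2$ and suppose that $\iota$ has no cycle of length at most $2k$. If $\Theta$ is supported on $\iota$ and $\|\Theta\|\le1$, then*
$$\sum_{i,j}\min\{\Theta_{ij}^2,k^{-4}\}\le\phi_k\,m,\qquad\phi_k:=\frac{1+k^{-2}}{(1-k^{-1})^2}\Big(\frac14+\frac1k\Big). \tag{5.1}$$

*Proof* Let $A=[a_{xy}]$ be the symmetric $2m\times2m$ matrix with entry $(1-k^{-1})\min\{|\Theta_{ij}|,k^{-2}\}$ on each edge $(i,j)$, and zero elsewhere.

Let $\mathcal T$ be a vertex set that induces a tree. The principal submatrix of $\begin{bmatrix}0&\Theta\\ \Theta^\top&0\end{bmatrix}$ on $\mathcal T$ has norm at most one. It can be made entrywise nonnegative by conjugation with a diagonal sign matrix. The norm is monotone on nonnegative matrices, so the principal submatrix of $A$ on $\mathcal T$ has norm at most $1-k^{-1}$. Consequently, for $x\in\mathcal T$,
$$q(x,\mathcal T):=\min\{z^\top(I-A)z:\ z_x=1,\ z=0\text{ outside }\mathcal T\}\in[k^{-1},1].$$
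Minimizing separately over the components $\mathcal T_y$ of $\mathcal T\setminus\{x\}$, indexed by the neighbors $y$ of $x$ in $\mathcal T$, gives
$$q(x,\mathcal T)=1-\sum_y\frac{a_{xy}^2}{q(y,\mathcal T_y)}. \tag{5.2}$$

For $0\le j\le k$ the ball of radius $j$ around $x$ induces a tree. Let $q_j(x)$ be the corresponding value of $q$; it is nonincreasing in $j$. For $j\ge1$, the component $\mathcal T_y$ of this ball is the ball of radius $j-1$ around $y$ with the branch through $x$ removed. By (5.2) at $y$, removing that branch increases $q$ by at most $ka_{xy}^2\le k^{-3}$. Therefore $q(y,\mathcal T_y)\le(1+k^{-2})q_{j-1}(y)$, and
$$\sum_y\frac{a_{xy}^2}{q_{j-1}(y)}\le(1+k^{-2})\,(1-q_j(x)).$$

Multiply by $q_{j-1}(x)$ and sum over $x$. On the left use $s+s^{-1}\ge2$ for each edge. On the right use $q_{j-1}(1-q_j)\le\frac14+q_{j-1}-q_j$. Averaging over $j=1,\dots,k$ yields
$$2\sum_{\text{edges}}a_{xy}^2\le(1+k^{-2})\,2m\Big(\frac14+\frac1k\Big),$$
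which is (5.1). □

**Theorem 4** *For every $\delta\in(0,1)$ there exist an integer $\ell$ and a constant $c>0$ with the following property. Let $Y$ follow (1.2) with $m_1=m_2=m$ and $\ell\le r\le m/\ell$. Let $\iota$ be a pattern of*
$$\mathfrak m\le(6-\delta)\,rm$$
*entries which has no cycle of length at most $2\ell$ after deletion of at most $m/\ell$ vertices. Then $Y$ is an optimal solution of (1.1) with probability at most $\exp(-c\,rm)$.*

*Proof* We take $\ell$ sufficiently large in terms of $\delta$. Put $t:=\delta r/(25m)$ and $\gamma:=rg/m$. We have
$$(2-3/\ell)\,rm\le d_{r-1}\le2rm,\qquad(1-2/\ell)\,m^2\le n_{r-1}\le m^2.$$
So (2.5) gives
$$1-2/\ell\le\gamma\,(4-\delta+3/\ell)+\frac{\delta}{25}\,\gamma(1+2\gamma).$$
If $\gamma\le1/4+\delta/50$, the right side is at most $1-0.15\,\delta+1/\ell$, which is impossible for $\ell>20/\delta$. Hence
$$rg\ge(1/4+\delta/50)\,m. \tag{5.3}$$

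For a fixed matrix $B\in\mathbb L$ define
$$F_B(U,V):=\min_{\Theta\in\mathbb L,\ \|\Theta\|\le1}\Big(\|\Theta-B\|_F^2+t^{-1}\|P_{\mathbb T}\Theta-UV^\top\|_F^2\Big)^{1/2}.$$
Apply (2.3) to $\Theta-B$ and $X:=UV^\top-P_{\mathbb T}B$ to get $F_B^2\ge X\bullet G_rX$. The substitution $U\mapsto-U$ leaves $\mathbb T$ and $G_r$ unchanged, so the cross term in $X\bullet G_rX$ has mean zero. By (2.4),
$$\mathbb EF_B^2\ge rg. \tag{5.4}$$

For $\|\Theta\|\le1$ the matrix
$$P_{\mathbb T}\Theta-UV^\top=\Theta-(I-UU^\top)\Theta(I-VV^\top)-UV^\top$$
is $3$-Lipschitz in each of $U$ and $V$, in the Frobenius norm. Hence $F_B$ is $\sqrt{18/t}$-Lipschitz. Applying (2.12) to $\pm F_B$, with $m\ge4$, bounds each tail of $F_B-\mathbb EF_B$ by $\exp(-\delta rx^2/21600)$. In particular the variance of $F_B$ is at most $43200/(\delta r)$, which is at most $\delta m/200$ for large $\ell$. Together with (5.3) and (5.4) this gives $(\mathbb EF_B)^2\ge(1/4+3\delta/200)m$. The lower tail bound now yields
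$$\Pr\{F_B^2\le(1/4+\delta/100)\,m\}\le\exp(-2c\,rm), \tag{5.5}$$
with $c>0$ depending only on $\delta$.

Choose $k$, depending only on $\delta$, such that $\phi_k\le1/4+\delta/200$. Require $\ell\ge\max\{k,200/\delta\}$.

Suppose that $Y$ is optimal. By (1.3) there is $\Theta\in\mathbb L$ with $\|\Theta\|\le1$ and $\Theta\bullet Y=\|Y\|_*$. Then $u_a^\top\Theta v_a=1$ for all $a\le r$, and (2.10) gives $P_{\mathbb T}\Theta=UV^\top$. Let $B$ be obtained by rounding every entry of $\Theta$ toward zero to a multiple of $k^{-2}$. Apply Proposition 3 to $\Theta$ with the deleted rows and columns replaced by zeros. Each deleted row or column has norm at most one, so
$$F_B^2\le\|\Theta-B\|_F^2\le\sum_{i,j}\min\{\Theta_{ij}^2,k^{-4}\}\le\phi_km+m/\ell\le(1/4+\delta/100)\,m.$$

The matrix $k^2B$ has integer entries and is supported on $\iota$. The sum of the moduli of its entries is at most $\|k^2B\|_F^2\le J:=k^4m$. The number of such matrices is at most
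$$\binom{2\mathfrak m+J}{J}\le(3+36r)^{k^4m}\le\exp(c\,rm),$$
where the last inequality holds for $r\ge\ell$ and $\ell$ large. A union bound over these matrices in (5.5) completes the proof. □

**Remark 3** Theorem 4 covers all patterns of sufficiently large girth, whatever their degrees and expansion. For $r\to\infty$ with $r=m^{o(1)}$, a uniformly random pattern of at most $6rm$ entries also satisfies the cycle condition with probability tending to one. Indeed, its expected number of cycles of length at most $2\ell$ is $o(m)$.

## 6 Conclusion

For matrices with uniformly distributed singular vectors and large rank, bounded away from full rank, no choice of linear observations brings the unweighted trace SDP to the generic rank bound. The necessary excess is at least $(1-o(1))\,r(m_1-r)(m_2-r)/m_1$. For wide matrices this is exact over the class of all linear designs. The matching design given here is Gaussian, and we have not constructed a matching pattern of entries.

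For square matrices with $r\to\infty$ and $r=o(m)$ we have not determined the optimal constant. It lies between $3/2$ and $3$ times the number of degrees of freedom. By Theorem 4, a pattern of entries that improves on the factor $3$ must contain many short cycles. We do not know whether such a pattern exists.
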